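\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\CR}{\mathsf R}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Reach}{Reach}

\begin{document}

\begin{abstract}
A data-driven abstraction scheme samples an unknown control system, knowing only a bound $L$ on its Lipschitz constant. It tries to return a finite model that follows every trajectory within $\varepsilon$, under the same inputs and for all time, with confidence $1-\beta$. We determine the threshold precision for this task, for discrete-time Lipschitz systems with finitely many inputs on a convex body in $\R^n$. It is the \emph{chain radius}, the spread of trajectories that persists under vanishing disturbances. Every larger $\varepsilon$ can be certified from i.i.d.\ samples. For every smaller $\varepsilon$, a valid scheme returns a model with probability at most $\beta$, however many noise-free samples it takes. This converse assumes that $n\ge2$, that $L$ exceeds an explicit multiple of one plus the true Lipschitz constant, and that the laws of the sampled states have no singular continuous part. Under these conditions, all precisions can be certified if and only if the system is incrementally stable. Neither of the first two conditions can be dropped. The main tool is a connecting lemma whose perturbations have arbitrarily small volume. For $\lambda$-contractive systems, any $L\ge\lambda$ and small $\varepsilon$, we also find the optimal number of i.i.d.\ samples, up to factors polynomial in $n$ and logarithmic terms, including the exact base of its exponential growth.
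\end{abstract}

\title[The Precision Threshold of Data-Driven Symbolic Abstractions]{The Exact Precision Threshold of Data-Driven Symbolic Abstractions under a Conservative Lipschitz Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

{\bf Motivations.} A complete symbolic abstraction is a finite machine that follows a control system within a prescribed error, for every input sequence and for all time. Up to that error, both the success and the failure of controller synthesis on the machine carry over to the system. Lavaei and Frazzoli~\cite{LF} asked how to build such an abstraction for an \emph{unknown} system, with an a-priori confidence, from one-step samples and a Lipschitz bound.

Their scheme can be run on any Lipschitz system. It ends with a test on the value of a scenario program, and a guarantee is issued only if the test passes. If it fails, one cannot tell whether more data, a richer certificate or a different method would help. Two questions therefore underlie the approach. For which systems and precisions can any method succeed? And how many samples does success require?

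{\bf State of the Art.} When the dynamics are known, incremental stability yields finite approximately bisimilar models of every precision on compact sets~\cite{PGT,GPT}. It is not necessary: systems with conserved quantities can also have such models (cf.\ Section~\ref{Sec:Case}). For unknown dynamics, there are constructions based on PAC learning~\cite{DSA}, sampled growth bounds~\cite{Kaz}, random exploration~\cite{CPM} and monotonicity~\cite{Sao}; see the survey~\cite{Sam}. These works give sufficient conditions. Lower bounds are available for the size of abstractions~\cite{DG} and for finite-horizon reachability from data~\cite{LTSM,Hua}. We know of no earlier characterization of the systems whose complete abstractions can be certified from noise-free data with a confidence level.

{\bf Original Contributions.} We attach to every Lipschitz system $f$ on a convex body a number $\CR_f$, its chain radius, and prove the following for abstractions driven by the same inputs as the system.
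\begin{enumerate}
\item \emph{An exact threshold.} Every $\varepsilon>\CR_f$ can be certified from i.i.d.\ samples (Theorem~\ref{Thm:up}). For $\varepsilon<\CR_f$, a procedure with confidence $1-\beta$ returns a model with probability at most $\beta$ (Theorem~\ref{Thm:low}). This converse is our main result. It needs $n\ge2$, a sufficiently conservative Lipschitz bound, and sampling laws without singular continuous part. It needs no further assumption on the dynamics, and no bound on the number of samples or abstract states.
\item \emph{A characterization.} Under the same conditions, all precisions can be certified if and only if the system is incrementally stable (Corollary~\ref{Cor}).
\item \emph{The number of data.} Let the system be a $\lambda$-contraction on $X$, and let only the bound $L\ge\lambda$ be known to hold. For small $\varepsilon$, the optimal number of i.i.d.\ samples is $\vol(X)$ divided by the volume of a ball of radius $\varepsilon/\Gamma$, up to factors polynomial in $n$ and logarithmic terms (Theorem~\ref{Thm:rate}). Here $\Gamma=\sqrt{L^2-s^2}/(1-s)$ with $s=\min\{\lambda,L^2\}$.
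\end{enumerate}
All proofs are collected in the Appendix.

{\bf Relevant Works.} Chains with vanishing jumps are classical~\cite{Con}. For systems without inputs, $\CR_f=0$ is the chain continuity of Akin~\cite{Akin}, and Lemma~\ref{Lem:gas} adapts that circle of ideas to inputs. The closest results to our threshold are due to Collins~\cite{Col}, who showed that the chain-reachable set is the best computable outer approximation of the reachable set, and Liu~\cite{Liu}, who showed that abstractions are complete up to small disturbances. Theorem~\ref{Thm:up} combines these ideas with Lipschitz set membership~\cite{MN} and the subset construction.

Those works allow the dynamics to be perturbed everywhere. A single exact sample would reveal such a perturbation. A procedure with a confidence level may also disregard any system that its samples would \emph{probably} have exposed. We must therefore perturb on a set of vanishing volume, with a fixed Lipschitz constant, in a way that defeats every finite model of a given size. This is impossible in general when $n=1$ (Proposition~\ref{Prop:sharp}). Our construction is in the spirit of the connecting lemma for pseudo-orbits~\cite{BC}, which produces $C^1$-small perturbations of diffeomorphisms. Its last step uses the standard device of covering relations~\cite{ZG}.

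\section{Discrete-Time Deterministic Control Systems}

\subsection{Notation and Preliminaries}
Norms are Euclidean, $B(x,r)$ is a closed ball, and $\omega_n=\vol B(0,1)$. The radius $\rad E$ of a bounded set is that of the smallest ball containing it. Throughout, $X\subset\R^n$ is compact and convex, has diameter $D$, and contains a ball of radius $\varrho>0$. We put $\kappa=D/\varrho$. The nearest-point projection $\Pi$ onto $X$ is $1$-Lipschitz. We use three standard facts.
\begin{itemize}
\item (Kirszbraun~\cite{Kir}) An $L$-Lipschitz map from a subset of $\R^n$ to $\R^n$ has an $L$-Lipschitz extension to $\R^n$.
\item (Helly) If $\rad E>r$, then some $n+1$ points of $E$, not necessarily distinct, have radius greater than $r$.
\item (Packing) A $\delta$-separated subset of a ball of radius $r$ has at most $(1+2r/\delta)^n$ points. A $\delta$-separated subset of $X$ thus has at most $(3D/\delta)^n$ points if $\delta\le D$.
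\end{itemize}
For each $\delta>0$ we fix a maximal $\delta$-separated set $X_\delta\subset X$. Every point of $X$ is within $\delta$ of $X_\delta$.

\subsection{Discrete-Time Deterministic Control Systems}
Let $U$ be a set of $m\ge1$ inputs. A \emph{system} is a family $f$ of maps $f_\nu:X\to X$, $\nu\in U$, with evolution
\[
x(k+1)=f_{\nu(k)}(x(k)).
\]
For a word $w=\nu_1\cdots\nu_k$ of length $|w|=k$, put $f_w=f_{\nu_k}\circ\dots\circ f_{\nu_1}$. The empty word $\emptyset$ gives the identity. The set of fixed points of $f_w$ is $\Fix f_w$. We write $f\in\F_L$ if every $f_\nu$ is $L$-Lipschitz.

\begin{definition}
A Lipschitz system is incrementally stable if $\max_{|w|=k}\diam f_w(X)\to0$ as $k\to\infty$.
\end{definition}
Since $X$ is compact and $f$ is Lipschitz, this is the usual uniform incremental asymptotic stability on $X$.

\subsection{Symbolic Models}
\begin{definition}\label{Def:model}
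A symbolic model consists of a finite set $\hat X$, transition maps $\hat f_\nu:\hat X\to\hat X$, an output map $H:\hat X\to\R^n$, and a Borel map $\Q:X\to\hat X$ that selects the initial state. It is $\varepsilon$-complete for $f$ if
\begin{equation}\label{EQ:complete}
\|f_w(x)-H(\hat f_w(\Q(x)))\|\le\varepsilon\quad\text{for all $x\in X$ and all words $w$.}
\end{equation}
\end{definition}
Equivalently, the graph of $\Q$ lies in an $\varepsilon$-approximate bisimulation relation that matches equal inputs.

\begin{remark}
In~\cite{LF}, $\hat X$ is a grid in $X$ and $H$ is the inclusion. The certificate is an alternating bisimulation function (ABF), that is, a function $\mathcal V$ with
\begin{equation}\label{EQ:ABF}
\sigma\|x-\hat x\|^2\le\mathcal V(x,\hat x),\qquad
\mathcal V(f_\nu(x),\hat f_\nu(\hat x))\le\max\{\gamma\mathcal V(x,\hat x),\rho\}
\end{equation}
for all $x,\hat x,\nu$, where $\sigma>0$, $0<\gamma<1$ and $\rho\ge0$. If $\mathcal V(x,\Q(x))\le\rho$ for all $x$, then \eqref{EQ:complete} holds with $\varepsilon=\sqrt{\rho/\sigma}$. Our lower bounds do not assume any particular form of certificate.
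\end{remark}

\section{Certification Procedures and the Chain Radius}

A \emph{procedure} knows $X,U,L$ and $\varepsilon$, and has a random seed. It queries states $z_1,z_2,\ldots\in X$ and receives the exact values $f_\nu(z_j)$ for all $\nu\in U$. Each query may depend on the seed and on earlier answers. After finitely many queries it may return a symbolic model. It may also abstain or never stop. All its rules are measurable, and $\Q(x)$ is jointly measurable in $x$, the seed and the answers.

\begin{definition}
A procedure has confidence $1-\beta$ if, for every $g\in\F_L$, the probability that its run on $g$ returns a model that is not $\varepsilon$-complete for $g$ is at most $\beta$.
\end{definition}
A procedure that ignores the data and returns an arbitrary model with probability $\beta$ meets this definition. Success must therefore mean returning a model more often than that.

\begin{problem}\label{Prob}
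Given $f\in\F_L$ and $\beta\in[0,1)$, for which $\varepsilon$ does some procedure with confidence $1-\beta$ return a model on $f$ with probability greater than $\beta$?
\end{problem}

A \emph{$\delta$-chain} from $x$ under $w=\nu_1\cdots\nu_k$ is a sequence $x=x_0,x_1,\dots,x_k$ in $X$ with $\|x_j-f_{\nu_j}(x_{j-1})\|\le\delta$ for all $j$. Let $\Reach_\delta(x,w)$ be the set of endpoints of these chains.

\begin{definition}
The chain radius of $f$ is
\[
\CR_f=\lim_{\delta\downarrow0}\CR_f(\delta),\qquad\text{where}\quad
\CR_f(\delta)=\sup_{x\in X}\,\sup_{w}\,\rad\Reach_\delta(x,w).
\]
\end{definition}
The limit exists because $\CR_f(\delta)$ is nondecreasing in $\delta$.

\begin{lemma}\label{Lem:gas}
A Lipschitz system has $\CR_f=0$ if and only if it is incrementally stable.
\end{lemma}

\section{Data-Driven Construction above the Chain Radius}

Algorithm~\ref{Alg} tracks the set of samples near which the state may lie.

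\begin{algorithm}[h]
\caption{Data-driven construction of a complete model}\label{Alg}
\begin{algorithmic}[1]
\STATE Query $N$ i.i.d.\ uniform points $z_i\in X$. Put $h=\max_{x\in X}\min_i\|x-z_i\|$.
\STATE Let $\Q(x)=\{i\}$, where $z_i$ is the first sample nearest to $x$.
\STATE For nonempty $I\subseteq\{1,\dots,N\}$, put
\[\hat f_\nu(I)=\{j:\ \|z_j-f_\nu(z_i)\|\le(L+1)h\text{ for some }i\in I\}.\]
\STATE Let $\hat X$ consist of the sets reachable from singletons. Let $H(I)$ be the center of the smallest ball containing $Z_I=\{z_i:i\in I\}$.
\STATE Return this model if $\rad Z_I+h\le\varepsilon$ for all $I\in\hat X$. Otherwise abstain.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Thm:up}
Algorithm~\ref{Alg} has confidence $1$. Let $f\in\F_L$ and $\varepsilon>\CR_f$, and choose $\bar h\in(0,D]$ with $\CR_f((L+1)\bar h)+\bar h\le\varepsilon$. For $\alpha\in(0,1)$, the algorithm returns a model on $f$ with probability at least $1-\alpha$ whenever
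\[
N\ge\Big(\frac{2D}{\bar h}\Big)^n\Big(n\ln\frac{6D}{\bar h}+\ln\frac1\alpha\Big).
\]
\end{theorem}

\begin{remark}
This model can have up to $2^N$ states. The $N$-state model that sends $z_i$ to a sample nearest to $f_\nu(z_i)$ always stays in the current set $Z_I$. It is therefore $2\varepsilon$-complete whenever the test in Step~5 passes.
\end{remark}

\section{Impossibility of Guarantees below the Chain Radius}

The converse needs two assumptions.

\begin{assumption}\label{As:1}
We have $n\ge2$, $f\in\F_\ell$ and $L\ge400\,\kappa(1+\ell)$.
\end{assumption}

\begin{assumption}\label{As:2}
When the procedure runs on $f$, the law of each query, on the event that it is made, is the sum of an absolutely continuous measure and a purely atomic measure.
\end{assumption}

Assumption~\ref{As:2} covers sampling from a density, fixed grids, and their combination as in~\cite{LF}. It also covers all deterministic adaptive procedures, and all adaptive procedures that draw each query from a density depending on the past.

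\begin{theorem}\label{Thm:low}
Let Assumption~\ref{As:1} hold and let $0<\varepsilon<\CR_f$. Every procedure with confidence $1-\beta$ that satisfies Assumption~\ref{As:2} returns a model on $f$ with probability at most $\beta$.
\end{theorem}

Together with Theorem~\ref{Thm:up}, this solves Problem~\ref{Prob} under the two assumptions for all $\varepsilon\ne\CR_f$. Lemma~\ref{Lem:gas} then gives the following.

\begin{corollary}\label{Cor}
Let Assumption~\ref{As:1} hold and fix $\beta\in[0,1)$. The following are equivalent.
\begin{enumerate}
\item For every $\varepsilon>0$, some procedure with confidence $1-\beta$ that satisfies Assumption~\ref{As:2} returns a model on $f$ with probability greater than $\beta$.
\item For every $\varepsilon>0$, Algorithm~\ref{Alg} returns a model on $f$ with probability tending to $1$ as $N\to\infty$.
\item The system $f$ is incrementally stable.
\end{enumerate}
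\end{corollary}

The proof of Theorem~\ref{Thm:low} turns chains of $f$ into true trajectories of another system. A jump of size $\delta$ requires a change of the dynamics on a volume of order $\delta^n$. Erasing loops leaves a chain of $O(\delta^{-n})$ steps, which is just too long to hide. The next lemma gains the missing factor, at the price of a very small number of longer jumps. It also preserves the effect of the input word on a given finite automaton.

Let $f\in\F_\ell$ and put $a=4(1+\ell)$. Let $\Theta$ be a finite set with transitions $\theta\mapsto\theta\cdot\nu$, extended to words. Consider the directed graph on $X_\delta\times\Theta$ with an edge labelled $\nu$ from $(y,\theta)$ to $(y',\theta\cdot\nu)$ for all $y,y',\theta,\nu$. The \emph{jump} of this edge is $\|y'-f_\nu(y)\|$. The edge is \emph{short} if its jump is at most $a\delta$, and \emph{$K$-long} if its jump lies in $(a\delta,(a+K)\delta]$.

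\begin{lemma}[Sparse paths]\label{Lem:sparse}
Let $n\ge2$, and fix $f$ and $\Theta$. For every $\eta>0$ there is an integer $K\ge1$ such that, for every $\zeta>0$, the following holds for all sufficiently small $\delta$. If a path of short edges leads from one node to another, then so does a path of short and $K$-long edges with no repeated node, at most $\eta\delta^{-n}$ nodes, and at most $\zeta\delta^{-n}$ $K$-long edges.
\end{lemma}

Call two words \emph{$S$-equivalent} if they induce the same state map in every deterministic automaton over $U$ with at most $S$ states. This relation has finitely many classes and is compatible with concatenation.

\begin{lemma}[Connecting lemma with small volume]\label{Lem:hide}
Let Assumption~\ref{As:1} hold and let $0<\varepsilon<\CR_f$. Fix an integer $S\ge2$, a finite set $Z\subset X$ and $\eta>0$. There are an open set $\Omega\subset X\setminus Z$ with $\vol\Omega\le\eta$, a number $t_0>0$, systems $g^t\in\F_L$ indexed by $t\in B(0,t_0)$, and points $e_0,\dots,e_n$ with $\rad\{e_0,\dots,e_n\}>\varepsilon$, such that:
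\begin{enumerate}
\item $g^t=f$ outside $\Omega$, and $\|g^t_\nu(x)-f_\nu(x)\|\le\eta$ for all $x,\nu,t$;
\item for each $k\ge1$ there are points $x^{0,k},\dots,x^{n,k}$ and mutually $S$-equivalent words $w^{0,k},\dots,w^{n,k}$ such that, for all $i$ and $t$,
\[
x^{i,k}+t\in X\quad\text{and}\quad g^t_{w^{i,k}}(x^{i,k}+t)=e_i+t;
\]
\item $\max_i\|x^{i,k}-x^{0,k}\|\to0$ as $k\to\infty$.
\end{enumerate}
\end{lemma}

The required $L$ does not depend on $S$. This matters because the procedure chooses the size of its model after seeing $L$.

We have not optimized the constant $400$. However, neither the condition on $n$ nor the condition on $L$ can be dropped.

\begin{proposition}\label{Prop:sharp}
Let every $f_\nu$ be the identity, so that $\CR_f=\rad X>0$. Suppose either that $X=[0,1]$ and $L\ge1$, or that $X$ is arbitrary and $L=1$. Then for all $\varepsilon>0$ and $\alpha,\beta\in(0,1)$, some procedure with i.i.d.\ uniform queries and confidence $1-\beta$ returns a model on $f$ with probability at least $1-\alpha$.
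\end{proposition}

\begin{remark}\label{Rem:noise}
Suppose that the answers carry i.i.d.\ additive noise with a density on $\R^{mn}$, however concentrated. Then Theorem~\ref{Thm:low} holds without Assumption~\ref{As:2}. This is proved along with the theorem.
\end{remark}

\section{Required Number of Data for Contractive Systems}

Fix $0<\lambda<1$ and $L\ge\lambda$. Assumptions~\ref{As:1} and~\ref{As:2} are not used in this section. Let $N^*(\varepsilon,\beta)$ be the least $N$ for which some procedure
\begin{itemize}
\item makes $N$ i.i.d.\ queries from a distribution of its choice,
\item has confidence $1-\beta$ over $\F_L$, and
\item returns a model with probability at least $1-\beta$ on every $f\in\F_\lambda$.
\end{itemize}
Thus, when $L>\lambda$, the guarantee may not presuppose contraction at rate $\lambda$. Put
\begin{equation}\label{EQ:Gamma}
s=\min\{\lambda,L^2\},\qquad \Gamma=\frac{\sqrt{L^2-s^2}}{1-s},\qquad
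W_\varepsilon=\frac{\vol X}{\omega_n}\Big(\frac\Gamma\varepsilon\Big)^n .
\end{equation}

\begin{theorem}\label{Thm:rate}
There are $c,C>0$, depending only on $\lambda$ and $L$, such that for all $n\ge1$, $0<\varepsilon\le c\varrho/n$ and $0<\beta\le1/4$,
\[
\frac{c}{\sqrt n}\,W_\varepsilon\ln\frac1\beta\ \le\ N^*(\varepsilon,\beta)\ \le\
Cn^2\,W_\varepsilon\Big(n\ln\frac{nD}{\varepsilon}+\ln\frac m\beta\Big).
\]
The upper bound is attained by a grid model for which, with the same confidence, $\mathcal V(x,\hat x)=\|x-\hat x\|^2$ is an ABF with $\sigma=1$ and $\rho=\varepsilon^2$.
\end{theorem}

\begin{remark}
The usual argument bounds the one-step error by $Lh$ at sample spacing $h$ and sums a geometric series. It leads to $L/(1-\lambda)$ in place of $\Gamma$. For $L=\lambda$, the optimal value is $\Gamma=\lambda/\sqrt{1-\lambda^2}$, which grows only like $(1-\lambda)^{-1/2}$. The gain comes from averaging the data over balls: the sampling error and the current tracking error then add in squares.
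\end{remark}

\section{Case Studies}\label{Sec:Case}

{\bf Mixing Tanks.} On $X=[0,1]^2$, consider
\[
f_\nu(x)=\big((1-\nu)x_1+\nu x_2,\ \nu x_1+(1-\nu)x_2\big),\qquad \nu\in\{\tfrac14,\tfrac12\}.
\]
This system is $1$-Lipschitz and conserves $x_1+x_2$. From step $k$ on, the state is within $2^{-k}$ of the projection of the initial state onto the diagonal. Consider a model that stores a grid point within $\delta$ of the initial state and the first $k$ inputs. It outputs the exact trajectory of the grid point before step $k$, and its projection afterwards. This model is $(\delta+2^{-k})$-complete. So complete models of every precision exist.

On the other hand, the diagonal consists of fixed points. Under any sufficiently long word, $\delta$-chains from its midpoint reach both its ends. Hence $\CR_f=1/\sqrt2=\rad X$. Under Assumptions~\ref{As:1} and~\ref{As:2}, no amount of data certifies a better precision than that of the one-state model that always outputs the center of $X$.

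{\bf DC Motor and Jet Engine Compressor.} The DC motor of~\cite{LF} is affine, with a state matrix of norm less than $0.11$. Every precision can therefore be certified, and Theorem~\ref{Thm:rate} bounds the cost.

Consider the compressor of~\cite{LF}, projected onto $X=[-0.5,0.5]^2$ so that $X$ is invariant. Under the zero input, the origin is a fixed point with eigenvalues $1\pm0.01\mathrm i$, so it is unstable. By Lemma~\ref{Lem:gas}, $\CR_f>0$. Under our two assumptions, refining the grid and adding data cannot drive the certified error to zero.

\section{Conclusion}

In dimension at least two, with a conservative Lipschitz bound and the sampling laws of Assumption~\ref{As:2}, the chain radius is the exact threshold for certifying complete abstractions from data. Lowering the confidence does not move the threshold, and it vanishes exactly for incrementally stable systems. For contractions, we also found the exact exponential rate of the number of i.i.d.\ samples.

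Several cases remain open: the value $\varepsilon=\CR_f$, nearly tight Lipschitz bounds, and noise-free sampling from singular continuous laws. Our results do not address abstractions whose interface changes the inputs by state feedback.

\section{Appendix}

For $f\in\F_\ell$, induction shows that the endpoint $x_k$ of a $\delta$-chain from $x$ under a word $w$ of length $k$ satisfies
\begin{equation}\label{EQ:drift}
\|x_k-f_w(x)\|\le A_k\delta,\qquad A_k=1+\ell+\dots+\ell^{k-1}.
\end{equation}

\medskip
{\bf Proof of Lemma~\ref{Lem:gas}.} Let $f\in\F_\ell$ and put $d_k=\max_{|w|=k}\diam f_w(X)$. This sequence is nonincreasing. Apply \eqref{EQ:drift} to the last $k$ steps of a chain, or to the whole chain if it is shorter. This gives $\CR_f(\delta)\le d_k+A_k\delta$. Hence $\CR_f\le d_k$ for all $k$, and incremental stability implies $\CR_f=0$.

Conversely, let $\CR_f=0$ and $\delta>0$. Choose $\delta_1>0$ with $2\CR_f(\delta_1)\le\delta$. If $\ell\|z-z'\|\le\delta_1$, then a trajectory from $z'$, with its first point replaced by $z$, is a $\delta_1$-chain from $z$. Therefore
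\begin{equation}\label{EQ:equi}
\|f_w(z)-f_w(z')\|\le\delta\quad\text{for every nonempty word }w.
\end{equation}
Take an integer $k\ge\max\{1,\ell D/\delta_1\}$, a word $w=\nu_1\cdots\nu_k$ and $x,y\in X$. Put $z_j=x+\frac jk(y-x)$. By \eqref{EQ:equi}, the points $f_{\nu_1\cdots\nu_j}(z_j)$, $0\le j\le k$, form a $\delta$-chain from $x$ under $w$. It ends at $f_w(y)$. Thus $d_k\le2\CR_f(\delta)$, and the right side tends to $0$ with $\delta$. $\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{Thm:up}.} Run the algorithm on any $f\in\F_L$. Suppose that $\|x-z_i\|\le h$ for some $i\in I$. A sample $z_j$ nearest to $f_\nu(x)$ is within $h$ of it and satisfies $\|z_j-f_\nu(z_i)\|\le(L+1)h$. So $j\in\hat f_\nu(I)$. By induction, the true state is always within $h$ of the current set $Z_I$. Every returned model is therefore $\varepsilon$-complete.

If $I=\hat f_w(\{i\})$, then $Z_I\subseteq\Reach_{(L+1)h}(z_i,w)$. Hence the test passes when $h\le\bar h$. For this, it suffices that every ball $B(y,\bar h/2)$ with $y\in X_{\bar h/2}$ contain a sample. There are at most $(6D/\bar h)^n$ such balls. Each contains the subset $y+\frac{\bar h}{2D}(X-y)$ of $X$, which has probability $(\bar h/2D)^n$. A union bound finishes the proof. $\hfill\blacksquare$

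\medskip
{\bf Proof of Lemma~\ref{Lem:sparse}.} \emph{Constants.} Put $C_0=|\Theta|(3D)^n$. For $\theta\in\Theta$ and $p\ge1$, let
\[
P_p(\theta)=\bigcup\{\Fix f_w:\ 1\le|w|\le p,\ \theta\cdot w=\theta\},\qquad P(\theta)=\bigcup_{p}P_p(\theta).
\]
Choose $p$, and then an integer $K\ge1$, so that
\begin{equation}\label{EQ:const}
\sum_\theta\vol\big(P(\theta)\setminus P_p(\theta)\big)<\frac{\eta\,\omega_n}{2^{n+2}},\qquad
C_0\Big(\frac2K\Big)^n(pK+1)\le\frac\eta4.
\end{equation}
The second choice is possible because $n\ge2$. Given $\zeta$, choose an integer $M\ge2$ with $C_0/M\le\min\{\zeta,\eta/8\}$. From now on $\delta$ is small, and in particular $K\delta\le D$.

\emph{The path.} Give short edges weight $1$ and $K$-long edges weight $M$, and discard all other edges. Take a path of least weight between the two nodes. Write its nodes as $v_i=(y_i,\theta_i)$, $0\le i\le T$. No node is repeated. Comparison with a path of short edges without repetitions shows that its weight is at most $C_0\delta^{-n}$. So it has at most $C_0\delta^{-n}/M\le\zeta\delta^{-n}$ long edges.

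Call $j$ a \emph{return} of $i$ if $j>i$, $\theta_j=\theta_i$ and $\|y_j-y_i\|\le K\delta$. Call a node $(y,\theta)$ \emph{flat} if, for some word $w$ with $1\le|w|\le p$ and $\theta\cdot w=\theta$, every point of $X\cap B(y,K\delta)$ is within $\delta$ of $\Fix f_w$. We cover the indices by four classes and show that each has at most $\eta\delta^{-n}/4$ members.

\emph{Class 1: $i=0$, or $v_i$ is entered by a long edge.} There are at most $1+\eta\delta^{-n}/8$ such indices, which suffices for small $\delta$.

\emph{Class 2: $i$ has no return.} For each $\theta$, the corresponding points $y_i$ are $K\delta$-separated. There are thus at most $C_0(K\delta)^{-n}$ such indices, and \eqref{EQ:const} applies.

\emph{Class 3: $v_i$ is flat.} Let $w$ witness flatness, and let $j$ be any return of $i$. Divide the segment from $y_i$ to $y_j$ into $K$ equal parts. Flatness gives $\xi_0,\dots,\xi_K\in\Fix f_w$ with
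\[
\|\xi_0-y_i\|\le\delta,\qquad\|\xi_{l+1}-\xi_l\|\le3\delta,\qquad\|\xi_K-y_j\|\le\delta.
\]
For $l=0,\dots,K-1$, follow the trajectory of $\xi_l$ under $w$, replacing its last point $\xi_l$ by $\xi_{l+1}$. Round all points to $X_\delta$, using $y_i$ at the start and $y_j$ at the end. Each jump is at most $(\ell+4)\delta\le a\delta$. Since $\theta_i\cdot w=\theta_i$, we obtain a path of at most $pK$ short edges from $v_i$ to $v_j$. By minimality, $j-i\le pK$.

Consequently, for each $\theta$, a ball of radius $K\delta/2$ contains $y_i$ for at most $pK+1$ indices of this class with $\theta_i=\theta$. Indeed, all of them after the first are returns of the first. The set $X$ is covered by at most $(6D/(K\delta))^n$ such balls. So this class has at most $C_0(2/K)^n(pK+1)\delta^{-n}\le\eta\delta^{-n}/4$ members.

\emph{Class 4: all other indices.} Here $v_i$ is not flat, it is entered by a short edge, and $i$ has a return $j$. The edge from $v_{i-1}$ to $v_j$ with the same label has jump at most $(a+K)\delta$, and so has weight at most $M$. By minimality, $j-i<M$. Let $w$ be the word read from $v_i$ to $v_j$. By \eqref{EQ:drift}, the node $(y,\theta)=v_i$ satisfies
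\begin{equation}\label{EQ:near}
1\le|w|<M,\qquad\theta\cdot w=\theta,\qquad\|f_w(y)-y\|\le\big(K+(a+K)A_M\big)\delta .
\end{equation}
Let $E_\delta(\theta)$ be the union of the open balls of radius $\delta/2$ around all $y\in X_\delta$ such that $(y,\theta)$ is not flat and satisfies \eqref{EQ:near} for some $w$. This set does not depend on the path. The balls are disjoint, so Class~4 has at most
\begin{equation}\label{EQ:four}
\frac{2^n\delta^{-n}}{\omega_n}\sum_\theta\vol E_\delta(\theta)
\end{equation}
members.

Take any sequence $\delta_k\to0$ and a point $x$ lying in infinitely many $E_{\delta_k}(\theta)$. Only finitely many words occur in \eqref{EQ:near}, so continuity gives $x\in P(\theta)$. Next, let $w$ be any word with $1\le|w|\le p$ and $\theta\cdot w=\theta$. For infinitely many $k$, non-flatness gives a ball of radius $\delta_k$ that lies in $B(x,(K+2)\delta_k)$ and misses $\Fix f_w$. So $x$ is not a density point of $\Fix f_w$.

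By Lebesgue's density theorem, almost every such $x$ lies in $P(\theta)\setminus P_p(\theta)$. The sets $E_{\delta_k}(\theta)$ are uniformly bounded, so the reverse Fatou lemma yields
\[
\limsup_{\delta\to0}\vol E_\delta(\theta)\le\vol\big(P(\theta)\setminus P_p(\theta)\big).
\]
By \eqref{EQ:const}, the quantity \eqref{EQ:four} is at most $\eta\delta^{-n}/4$ for all small $\delta$. $\hfill\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{Lem:hide}.} \emph{Step 1: constants.} Fix $\varepsilon'\in(\varepsilon,\CR_f)$. Let $\Theta$ be the set of $S$-equivalence classes $[w]$, with $[w]\cdot\nu=[w\nu]$. Choose $\eta_1>0$ with $(n+2)\omega_na^n\eta_1\le\eta/2$, and let $K$ be given by Lemma~\ref{Lem:sparse} for $\eta_1$. Put
\[
\Delta=(1+4(a+K))^n+2(n+2)|\Theta|,
\]
and choose $\zeta>0$ with $(n+2)\omega_n(a+K)^n(1+\Delta)^K\zeta\le\eta/2$. Finally, take $\delta$ so small that Lemma~\ref{Lem:sparse} applies and $\bar r=(a+K)\delta$ satisfies
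\[
\bar r\le D,\qquad6\bar r<\varepsilon'-\varepsilon,\qquad2L\bar r\le\eta.
\]
We also require distinct points of $Z$ to be more than $2\bar r$ apart.

\emph{Step 2: a loop and $n+1$ exits.} Put $J=|X_\delta|$ and $\delta'=\delta/A_J\le\delta$. We have $\CR_f(\delta')>\varepsilon'$. By Helly's theorem there are $n+1$ $\delta'$-chains $(x^i_k)_{k\le T}$, $0\le i\le n$, with a common initial state and a common word, whose endpoints have radius greater than $\varepsilon'$. Let $(x_k)$ be the true trajectory with that initial state and word. By \eqref{EQ:drift}, $\|x^i_k-x_k\|\le\delta$ for $k\le\min\{J,T\}$. Since $\delta<\varepsilon'$, it follows that $T>J$.

For $k\le J$, let $y^i_k=y_k$ be a point of $X_\delta$ nearest to $x_k$. For $k>J$, let $y^i_k$ be a point of $X_\delta$ nearest to $x^i_k$. Then $\|y^i_k-x^i_k\|\le2\delta$ for all $k$. All jumps of the rounded chains are thus at most $(2\ell+3)\delta\le a\delta$.

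Two of $y_0,\dots,y_J$ coincide; call their value $\bar y$. The part between these two visits and the parts after the second visit give paths of short edges
\[
\text{from }(\bar y,[\emptyset])\text{ to }(\bar y,[u']),\qquad
\text{and from }(\bar y,[\emptyset])\text{ to }(y^i_T,[w']),\quad0\le i\le n.
\]
Here $u'$ is nonempty and $w'$ does not depend on $i$. Replace these $n+2$ paths by those of Lemma~\ref{Lem:sparse}. Call the first the \emph{loop}, with word $u$, and the others the \emph{exits}, with words $w_0,\dots,w_n$. The words $w_i$ are mutually $S$-equivalent. A two-state automaton with constant transitions distinguishes $u'$ from $\emptyset$, so $u$ is nonempty.

\emph{Step 3: local scales.} Let $Y\subseteq X_\delta$ be the set of points visited by the $n+2$ paths. Then $|Y|\le(n+2)\eta_1\delta^{-n}$. Call two points of $Y$ \emph{adjacent} if they are within $2\bar r$ of each other or are consecutive on one of the paths. Each path visits a point at most $|\Theta|$ times. Together with the packing bound, this shows that every point has at most $\Delta$ neighbors.

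Let $d(y)\in\{0,1,\dots,\infty\}$ be the distance in this undirected graph from $y$ to the set of starting points of long edges of the paths. Put
\[
r(y)=\max\{a\delta,\ 2^{-d(y)}\bar r\}.
\]
Each path edge leaving $y$ has jump at most $r(y)$, and adjacent points satisfy $r(y')\le2r(y)$. Moreover, $r(y)>a\delta$ implies $d(y)\le K$. This holds for at most $(n+2)\zeta\delta^{-n}(1+\Delta)^K$ points. By Step~1,
\begin{equation}\label{EQ:vol}
\sum_{y\in Y}\omega_nr(y)^n\le\eta.
\end{equation}

\emph{Step 4: disjoint balls.} Take a maximal set $Y^*\subseteq Y$ for which the balls $B(y^*,r(y^*))$, $y^*\in Y^*$, are disjoint. Shrinking $X$ towards $y^*$ by the ratio $r(y^*)/D$ shows that $X\cap B(y^*,r(y^*))$ contains a ball of radius $r(y^*)/\kappa$. That ball contains at most one point of $Z$. Hence it contains an open ball of half its radius that misses $Z$. Write the center of this open ball as $c(y^*)$ and its radius as $2b(y^*)$, so that $b(y^*)=r(y^*)/(4\kappa)$. Let $\Omega$ be the union of these disjoint open balls. By \eqref{EQ:vol}, $\vol\Omega\le\eta$.

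For $y\in Y\setminus Y^*$, choose $y^*\in Y^*$ such that $B(y,r(y))$ meets $B(y^*,r(y^*))$. Put $c(y)=c(y^*)$ and $b(y)=b(y^*)$. The points $y$ and $y^*$ are adjacent, so $r(y)/2\le r(y^*)\le2r(y)$. Thus every $y\in Y$ satisfies
\begin{equation}\label{EQ:balls}
B(c(y),2b(y))\subseteq X\cap B(y,5r(y)),\qquad r(y)\le8\kappa b(y).
\end{equation}

\emph{Step 5: the systems.} Put $G=200\kappa(1+\ell)$ and $t_0=\min_yb(y)/2$. For $\|t\|\le t_0$, set $g^t_\nu=f_\nu$ on $X\setminus\Omega$. On each inner ball $B(c,b)$, where $(c,b)=(c(y^*),b(y^*))$, set
\begin{equation}\label{EQ:g}
g^t_\nu(x)=f_\nu(c)+t+G(x-c-t).
\end{equation}
On this ball, $g^t_\nu$ is $G$-Lipschitz and differs from $f_\nu$ by at most $(\ell+\frac32G)b$. The ball is at distance at least $b$ from $X\setminus\Omega$, and at least $b+b'$ from any other inner ball $B(c',b')$. The partially defined map therefore has Lipschitz constant at most $2\ell+\frac32G\le2G\le L$.

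Extend it by Kirszbraun's theorem and compose with $\Pi$. This gives $g^t\in\F_L$. Formula \eqref{EQ:g} remains valid whenever its right side lies in $X$. Every point of $\Omega$ is within $\bar r$ of $X\setminus\Omega$, so $\|g^t_\nu(x)-f_\nu(x)\|\le2L\bar r\le\eta$. This proves~(1).

\emph{Step 6: the trajectories.} Put $O(y)=B(c(y),b(y)/2)$. To a path edge from $y$ to $y'$ with label $\nu$, attach the map
\[
\varphi(x')=c(y)+\frac{x'-f_\nu(c(y))}{G}.
\]
For $x'\in O(y')$, Step~3 and \eqref{EQ:balls} give
\[
\|x'-f_\nu(c(y))\|\le5r(y')+r(y)+5\ell r(y)\le88\kappa(1+\ell)b(y)\le\tfrac12Gb(y).
\]
So $\varphi$ maps $O(y')$ into $O(y)$ and contracts distances by $1/G$. For $\|t\|\le t_0$, the points $\varphi(x')+t$ and $x'+t$ lie in inner balls, hence in $X$. By \eqref{EQ:g},
\begin{equation}\label{EQ:branch}
g^t_\nu(\varphi(x')+t)=x'+t.
\end{equation}

Let $\Phi:O(\bar y)\to O(\bar y)$ be the composition of these maps backwards along the loop. Let $\Phi_i:O(y^i_T)\to O(\bar y)$ be the composition backwards along exit $i$. Define
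\[
e_i=c(y^i_T),\qquad x^{i,k}=\Phi^k(\Phi_i(e_i)),\qquad w^{i,k}=u^kw_i.
\]
Then \eqref{EQ:branch} gives~(2). Since the loop is nonempty, $\|x^{i,k}-x^{0,k}\|\le DG^{-k}$, which gives~(3). Finally, $\|e_i-x^i_T\|\le5\bar r+\delta\le6\bar r$. Hence $\rad\{e_0,\dots,e_n\}>\varepsilon'-6\bar r>\varepsilon$. $\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{Thm:low} and Remark~\ref{Rem:noise}.} Let $q$ be the probability that the procedure returns a model on $f$, and let $\alpha>0$. Let $\mathcal A$ be the event that, on $f$, it returns a model with at most $S$ states after at most $N$ queries. Choose $S\ge2$ and $N$ so that $\mathcal A$ has probability at least $q-\alpha$.

Let $\mu$ be the sum of the laws of the first $N$ queries on $f$. By Assumption~\ref{As:2}, there are a finite set $Z$ and $\eta>0$ such that $\mu(\Omega)\le\alpha$ for every Borel set $\Omega\subset X\setminus Z$ of volume at most $\eta$. Apply Lemma~\ref{Lem:hide} with these $S,Z,\eta$. Let $\mathcal A'$ be the part of $\mathcal A$ on which no query lies in $\Omega$. It has probability at least $q-2\alpha$. For each seed in $\mathcal A'$ and each $t$, the run on $g^t$ is identical to the run on $f$.

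Fix a model with at most $S$ states. Call $t\in B(0,t_0)$ \emph{bad} for it if, for some $k$,
\[
\Q(x^{0,k}+t)=\Q(x^{1,k}+t)=\dots=\Q(x^{n,k}+t).
\]
If $t$ is bad, the $S$-equivalent words $w^{i,k}$ lead from this common state to a common output. That output cannot be within $\varepsilon$ of all the points $e_i+t$. So the model is not $\varepsilon$-complete for $g^t$.

Almost every $t$ is bad. To see this, let $\chi_{\hat x}$ be the indicator of $\Q^{-1}(\hat x)$ on $\R^n$. For every $k$, the set of $t$ that are not bad has volume at most
\[
\sum_{i=1}^n\sum_{\hat x\in\hat X}\int_{\R^n}\big|\chi_{\hat x}(z+x^{i,k}-x^{0,k})-\chi_{\hat x}(z)\big|\,dz.
\]
This tends to $0$ as $k\to\infty$, by continuity of translation in $L^1$.

Badness is jointly measurable in $t$ and the seed. By Fubini's theorem, there is a single $t$ that is bad for almost every seed in $\mathcal A'$. On the fixed system $g^t\in\F_L$, the procedure thus returns a model that is not $\varepsilon$-complete with probability at least $q-2\alpha$. Hence $q-2\alpha\le\beta$. Letting $\alpha\to0$ proves the theorem.

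For noisy answers, define $\mathcal A$ in the same way and take $Z$ empty. By continuity of translation in $L^1$, choose $\eta$ so that shifting the noise by at most $\sqrt m\,\eta$ changes its law by at most $\alpha/N$ in total variation. By Lemma~\ref{Lem:hide}(1), the joint laws of the seed and the first $N$ answers under $f$ and under $g^t$ differ by at most $\alpha$. Fubini's theorem, applied under $f$, gives a $t$ that is bad almost surely on $\mathcal A$. Again $q-2\alpha\le\beta$. $\hfill\blacksquare$

\medskip
{\bf Proof of Proposition~\ref{Prop:sharp}.} Let $X=[0,1]$. If all $N$ samples are fixed by all inputs, return a grid model with identity transitions and initial error at most $\varepsilon/2$. Otherwise abstain. On $f$, a model is always returned.

For $g\in\F_L$, let $F$ be the set of common fixed points of the maps $g_\nu$, and let $v=\vol(X\setminus F)$. If $F$ is empty, no model is returned. Otherwise, $|g_\nu(x)-x|\le(L+1)\dist(x,F)$. So a step from a component $I$ of $X\setminus F$ stays in the interval concentric with $I$ of length $(2L+3)|I|$. The segments traversed by the steps of a trajectory cover the interval between its endpoints. Hence no trajectory moves farther than $(2L+3)v$.

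The model can therefore fail only if $v>\varepsilon/(4L+6)$. In that case it is returned with probability at most $\exp(-N\varepsilon/(4L+6))$, which is at most $\beta$ for large $N$.

Now let $L=1$. Return a model if all samples are fixed and every point of $X$ is within $\varepsilon$ of a sample. The model stays forever at the sample $z$ nearest to the initial state $x$. Any $g\in\F_1$ that fixes $z$ satisfies $\|g_w(x)-z\|\le\|x-z\|\le\varepsilon$, so the confidence is $1$. On $f$, the probability of returning tends to $1$ as $N\to\infty$. $\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{Thm:rate}.} Constants $C_1,C_2,\dots$ depend only on $\lambda$ and $L$, and $c$ is taken sufficiently small. Note that $0<s<\min\{1,L\}$.

\emph{Upper bound.} Put
\[
h_0=\frac\varepsilon\Gamma,\qquad h=\Big(1-\frac1{2n}\Big)h_0,\qquad
\delta=\frac{(1-s)\varepsilon}{8n(L+7)},\qquad\hat X=X_\delta.
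\]
Let $H$ be the inclusion and $\Q$ a nearest-point map onto $\hat X$. Draw $z_1,\dots,z_N$ independently and uniformly from $X+B(0,h)$, and query the points $\Pi z_i$. For $\hat x\in\hat X$, let $F_\nu(\hat x)\in X$ be the average of $f_\nu(\Pi z_i)$ over the $z_i$ in $B(\hat x,h)$. Put $\hat f_\nu=\Q\circ F_\nu$. Return this model if all the averages are defined and
\begin{equation}\label{EQ:test}
\|F_\nu(\hat x)-F_\nu(\hat x')\|\le\lambda\|\hat x-\hat x'\|+2\delta\quad\text{for all }\hat x,\hat x',\nu.
\end{equation}

Let $f\in\F_L$, and let $\bar f_\nu(x)$ be the mean of $f_\nu\circ\Pi$ over $B(x,h)$. Averaging does not increase Lipschitz constants. Since a ball is symmetric about its center, Jensen's inequality gives
\begin{equation}\label{EQ:pyth}
\|f_\nu(x)-\bar f_\nu(x')\|^2\le L^2\big(\|x-x'\|^2+h^2\big),\qquad x,x'\in X.
\end{equation}

We have $h^n\ge h_0^n/2$ and $\vol(X+B(0,h))\le(1+h/\varrho)^n\vol X\le3\vol X$. So each ball $B(\hat x,h)$ has probability at least $1/(6W_\varepsilon)$. By the Chernoff bound, it receives at least $N/(12W_\varepsilon)$ samples, except with probability $\exp(-N/(48W_\varepsilon))$.

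Suppose that it receives $k$ samples. Then $\|F_\nu(\hat x)-\bar f_\nu(\hat x)\|$ has mean at most $Lh/\sqrt k$, and changing one sample changes it by at most $2Lh/k$. By the bounded differences inequality~\cite{McD}, it exceeds its mean by $\delta/2$ with probability at most $\exp(-k\delta^2/(8L^2h^2))$. Since $Lh/\delta\le C_1n$, a union bound shows that $N\ge C_2n^2W_\varepsilon\ln(2m|\hat X|/\beta)$ ensures
\begin{equation}\label{EQ:good}
\|F_\nu(\hat x)-\bar f_\nu(\hat x)\|\le\delta\quad\text{for all }\hat x,\nu
\end{equation}
with probability at least $1-\beta$. As $|\hat X|\le(3D/\delta)^n$, this requirement on $N$ has the stated order.

Assume \eqref{EQ:good}. If $f\in\F_\lambda$, then \eqref{EQ:test} holds and a model is returned. It remains to show that \eqref{EQ:test} implies correctness for any $f\in\F_L$. Rounding $x'\in X$ to $\hat X$ and using \eqref{EQ:test} and \eqref{EQ:good}, we get
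\[
\|\bar f_\nu(x')-\hat f_\nu(\hat x)\|\le\lambda\|x'-\hat x\|+(L+7)\delta.
\]
With \eqref{EQ:pyth}, this gives for all $x,x'\in X$
\begin{equation}\label{EQ:step}
\|f_\nu(x)-\hat f_\nu(\hat x)\|\le L\sqrt{\|x-x'\|^2+h^2}+\lambda\|x'-\hat x\|+\frac{(1-s)\varepsilon}{8n}.
\end{equation}

Put $\tau=sh_0/\sqrt{L^2-s^2}=s(1-s)\varepsilon/(L^2-s^2)$. Since $s\le L^2$, we have $\tau\le\varepsilon$, with equality if $s=L^2$. Hence $\lambda(\varepsilon-\tau)=s(\varepsilon-\tau)$ in all cases. Direct calculation gives
\[
L\sqrt{\tau^2+h_0^2}=s\tau+(1-s)\varepsilon
\]
and
\[
L\sqrt{\tau^2+h_0^2}-L\sqrt{\tau^2+h^2}\ge\frac{L(h_0^2-h^2)}{2\sqrt{\tau^2+h_0^2}}\ge\frac{(1-s)\varepsilon}{4n}.
\]
Let $d=\max\{\varepsilon,\|x-\hat x\|\}$. Choose $x'$ on the segment from $x$ to $\hat x$ with $\|x-x'\|\le\tau$ and $\|x'-\hat x\|\le d-\tau$. Then \eqref{EQ:step} yields
\[
\|f_\nu(x)-\hat f_\nu(\hat x)\|\le\Big(1-\frac{1-s}{8n}\Big)\varepsilon+\lambda(d-\varepsilon)\le\gamma_0d,
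\]
where $\gamma_0=\max\{\lambda,1-\frac{1-s}{8n}\}<1$. This proves \eqref{EQ:ABF} for $\mathcal V=\|x-\hat x\|^2$, with $\sigma=1$, $\gamma=\gamma_0^2$ and $\rho=\varepsilon^2$. Since $\|x-\Q(x)\|\le\delta\le\varepsilon$, the model is $\varepsilon$-complete.

\emph{Lower bound.} Put $\varepsilon'=(1+1/n)\varepsilon$ and $v=(1-s)\varepsilon'$. Write points as $(x_1,x_\perp)\in\R\times\R^{n-1}$, and define the cylinder
\[
T=\Big\{|x_1|<\varepsilon'+\frac v{L-s},\quad\|x_\perp\|<\frac v{\sqrt{L^2-s^2}}\Big\}.
\]
Its cross-section has radius $\varepsilon'/\Gamma$. Since $\omega_{n-1}\le\sqrt n\,\omega_n$, we have $\vol T\le C_3\sqrt n\,\omega_n(\varepsilon/\Gamma)^n$.

Let $\psi(x)=(sx_1,0)$. Define $\psi^\pm=\psi$ outside $T$, and $\psi^\pm(y,0)=(sy\pm v,0)$ for $|y|\le\varepsilon'$. For $x\notin T$ and $|y|\le\varepsilon'$,
\[
\|\psi^\pm(x)-\psi^\pm(y,0)\|\le s|x_1-y|+v\le L\|x-(y,0)\|.
\]
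Indeed, either $v\le(L-s)|x_1-y|$, or $v\le\sqrt{L^2-s^2}\,\|x_\perp\|$ and the Cauchy--Schwarz inequality applies. Extend $\psi^\pm$ to $L$-Lipschitz maps on $\R^n$.

Let $X'=\{b:B(b,2\varepsilon)\subseteq X\}$. By convexity, $\vol X'\ge(1-2\varepsilon/\varrho)^n\vol X\ge\frac12\vol X$. Let $\pi$ be the sampling distribution of a procedure as in the definition of $N^*$. Since $\int_{X'}\pi(b+T)\,db\le\vol T$, there is $b\in X'$ with
\[
\pi(b+T)\le\frac{2C_3\sqrt n}{W_\varepsilon}\le\frac12.
\]
The last inequality holds for small $c$, because $W_\varepsilon\ge(n\Gamma/c)^n$.

For all $\nu$, put $f_\nu(x)=\Pi(b+\psi(x-b))$ and $g^\pm_\nu(x)=\Pi(b+\psi^\pm(x-b))$. Then $f\in\F_\lambda$, $g^\pm\in\F_L$, and the three systems agree outside $b+T$. The trajectories of $g^\pm$ from $b$ converge to $b\pm(\varepsilon',0)$. No model is therefore $\varepsilon$-complete for both $g^+$ and $g^-$.

If no query lies in $b+T$, the three runs coincide. The procedure then abstains on $f$, errs on $g^+$, or errs on $g^-$. Each of these events has probability at most $\beta$, so
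\[
3\beta\ge(1-\pi(b+T))^N\ge\exp\big(-4C_3\sqrt n\,N/W_\varepsilon\big).
\]
For $\beta\le1/4$ we have $\ln\frac1{3\beta}\ge\frac15\ln\frac1\beta$, and the lower bound follows. $\hfill\blacksquare$

\end{document}
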